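\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{Facility Leasing with Penalties on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider metric facility leasing with linear penalties when the money spent on leases and penalties is limited by a budget $B$ and the connection cost is to be minimized. Lease prices depend on the location and on the lease type, but not on the starting time. For every fixed $\varepsilon\in(0,1/2]$, we give a deterministic polynomial-time algorithm that spends at most $(1+\varepsilon)B$ and whose connection cost is $O(\log(1/\varepsilon))$ times the best possible with budget $B$. The known primal-dual algorithms lead to spending $(3+\varepsilon)B$. We also solve facility leasing with penalties exactly on ultrametrics, and derive a randomized $O(\log|V|)$-approximation on any metric space $V$ that never exceeds the budget.
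\end{abstract}

\section{Introduction}

In the metric facility location problem, we pay to open facilities, and each client pays its distance to the closest open one. The best polynomial-time ratio for the sum of these costs is $1.463\ldots$, unless P~=~NP \cite{GK,HMM}. Often the two costs are not comparable, since the first is money and the second measures the quality of the service. It is then natural to bound the first and minimize the second, as in the $k$-median problem. Lin and Vitter \cite{LV} gave a constant-factor approximation for that problem with $(1+\varepsilon)k$ facilities. Jain and Vazirani \cite{JV} obtained one with $k$ facilities from a primal-dual algorithm which loses nothing on the opening cost.

In the variants with penalties, a client $j$ may be rejected at a price $\pi_j$. Charikar {\em et~al.} \cite{CKMN} showed that the approach of Jain and Vazirani extends to them.

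In the facility leasing problem \cite{AG,NW}, clients arrive over time and facilities are leased for one of $K$ durations. Nagarajan and Williamson \cite{NW} gave a primal-dual 3-approximation, and de Lima, San Felice and Lee \cite{LSL} extended it to the facility leasing problem with penalties ({\sc PFLe}). Both algorithms buy three consecutive copies of every lease they select. So, unlike their counterparts for facility location, they lose a factor of 3 on the money as well. By scaling the distances, one obtains from them a solution that spends $3+\varepsilon$ times a given budget and has $O(1/\varepsilon)$ times the optimal connection cost. We know of no better budget factor in the literature.

In this paper we ask how much of this overspending is necessary. We call the resulting problem the {\bf budgeted facility leasing problem with penalties} ({\sc BFLe}). We show that, for every fixed $\varepsilon\in(0,1/2]$, a factor of $1+\varepsilon$ on the budget suffices to obtain a factor of $O(\log(1/\varepsilon))$ on the connection cost (Theorem~\ref{thm:main}). This holds in any metric and for any number of lease types; as in \cite{LSL}, prices do not depend on the starting time. The running time is polynomial, with a large exponent that depends on $\varepsilon$. The usual linear relaxation cannot certify such a result for any budget factor below $4/3$ (Section~\ref{sec:lp}). With no overspending at all, we obtain an expected factor which is logarithmic in the number of points (Theorem~\ref{thm:exact}).

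Our algorithm is a local search with moves of unbounded size, found by dynamic programming. Moves of this kind were used for tree augmentation by Traub and Zenklusen \cite{TZ}. To show that a good move exists we partition the union of the current and the optimal solutions, as is done for clustering in doubling and minor-free metrics \cite{FRS,CKM}. A general metric has no such partition, so we first buy a cheap reserve of leases, and then partition only at the scales at which few leases are present. We use the exponential radii of Bartal \cite{Bar}, with a loss that depends on a local count as in \cite{ABN}, and the shifted grids of Chan \cite{Chan}. Part of the reserve is chosen by the algorithm of \cite{JV,NW} with different bids.

\section{Notation and Problem Definition}

A lease is a triple $f=(p_f,k_f,t_f)$ formed by a point, a type and a nonnegative integer instant. It has price $\gamma_f:=\gamma(p_f,k_f)$, and it {\bf covers} the instants in $[t_f,t_f+\delta_{k_f})$. We write $\gamma(X)$ for the total price of a set $X$. A client $j=(p_j,\pi_j,t_j)$ has a point, a penalty and an instant, and $n$ is the number of clients.

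A solution buys a set of leases and, for each client $j$, either rejects $j$ or assigns it to a bought lease that covers $t_j$. Its {\bf expense} is the price of its leases plus the penalties of the rejected clients. Its {\bf connection cost} is the sum of the distances from the assigned clients to their leases. Problem {\sc PFLe} asks to minimize the sum of the two.

\medskip\noindent{\bf Problem} {\sc BFLe}$(V,d,F,K,\gamma,\delta,D,B)$. {\em We are given a finite metric space $(V,d)$, a set $F\subseteq V$ of facility points, positive integer lengths $\delta_1,\dots,\delta_K$, prices $\gamma(p,k)\ge0$ for $p\in F$ and $1\le k\le K$, a set $D$ of clients and a budget $B$. We must find a solution of minimum connection cost among those of expense at most $B$.}
\medskip

All numbers are rational and written in binary. We assume that some solution fits the budget, and denote the minimum connection cost by $\opt$. If $B=0$ it is optimal to use the free leases, so let $B>0$. Delaying each lease until the first client it serves, we may consider only leases that begin at the instant of a client.

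\section{Linear Formulation}\label{sec:lp}

The relaxation in \cite{LSL}, with the expense turned into a constraint, is as follows. Variable $x_{jf}$ exists only if $f$ covers $t_j$.
\[
\begin{array}{lll}
\text{minimize} & \sum_{j,f} d(p_j,p_f)\,x_{jf}\\[2pt]
\text{subject to} & \sum_f\gamma_f\,y_f+\sum_j\pi_j\,z_j\le B\\[2pt]
& \sum_f x_{jf}+z_j\ge1 & \forall j\\[2pt]
& 0\le x_{jf}\le y_f,\quad z_j\ge0 & \forall j,f.
\end{array}
\]
Take two points $p,p'$ at distance 1 and two lease types, of lengths 2 and 4. The long lease at $p$ has price 2, and the other three prices are 1. There are $n-2$ clients at $p$ at instant 1, and two clients at $p'$, at instants 0 and 2. All penalties are at least 2, and $B=3/2$.

Set $y_f=1/2$ for the short leases at $p$ beginning at 0 and at 1, and for the long lease at $p'$ beginning at 0. This gives a fractional solution of value 1. An integral solution of expense less than 2 must consist of a long lease at $p'$, so its connection cost is $n-2$. Hence the gap is unbounded for every budget factor below $4/3$. The same obstruction appears in the priority line cover problem \cite{CGK}. We will therefore compare our solution with an integral one.

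\section{Algorithm}

Let $m$ be the least odd integer with $m\ge203/\varepsilon$, and let
\[
M:=50m^4,\qquad q:=32000m^7,\qquad C:=10^4\lceil\log_2q\rceil=O(\log(1/\varepsilon)).
\]
A run of the algorithm receives a guess $S>0$ for $\opt$ and a shift $s\in\{0,\dots,m-1\}$. It scales money so that $B=n$, and distances so that $S=n$.

\paragraph{Windows, pieces and blocks.}
The {\bf level} of type $k$ is $\lceil\log_2\delta_k\rceil$, and $H$ is the largest level. For $0\le\ell\le H$, the {\bf windows} of level $\ell$ are the intervals
\[
[\,s2^H+im2^\ell,\ s2^H+(i+1)m2^\ell\,),\qquad i\in\mathbb Z,
\]
that contain the instant of some client. They form a forest under inclusion, in which each window has at most two children. The windows of level 0 are the {\bf leaves}.

A {\bf piece} is a lease together with a window of its level that it intersects. It has the full price of the lease, but covers only the instants of the lease that lie in the window. A {\bf block} is given by a point $p\in F$, a type $k$ and a window of the level of $k$. It covers the whole window and has price $2m\gamma(p,k)$; indeed, $2m$ consecutive leases of type $k$ are enough for that. For a piece $g$, we denote by $\hat g$ the block with the same point, type and window. We write $W_x$ for the window of a piece or block $x$, and $W_j$ for the leaf that contains $t_j$.

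Clients, pieces and blocks are {\bf objects}. A piece bought by the algorithm is regarded as a new copy, distinct from all other objects. For distinct objects we let $d(x,y):=\max\{1,\lceil d(p_x,p_y)\rceil\}$, and we let $d(x,x):=0$. This is a metric.

\paragraph{The local search.}
The algorithm maintains a set $A$ of pieces, each serving some client, a set $Z$ of blocks, and an assignment. The {\bf travel} of a client $j$ is $d(j,a)$ if it is assigned to a piece $a$, is $\lceil d(j,z)/C\rceil$ if it is assigned to a block $z$, and is 0 if it is rejected. Let $T$ be the total travel, and let $E$ be $\gamma(A)$ plus the penalties paid. For a multiplier $\lambda$, let
\[
\Phi:=E+\lambda T.
\]
The price of $Z$ is not part of $\Phi$, and blocks are never removed.

A client is {\bf loose} if it is not assigned to a piece. The {\bf items} are the pieces of $A$ and the loose clients. For a piece $u\in A$, let $D(u)$ be the set of its clients; for a loose client $u$, let $D(u):=\{u\}$. The value $\val(u)$ is the part of $\Phi$ due to $u$: its price or penalty, if any, plus $\lambda$ times the travel of $D(u)$. The values add up to $\Phi$.

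\begin{tabbing}
00\quad\=\quad\=\quad\=\quad\=\kill
{\bf Algorithm} {\sc Swap-BFLe}$(S,s)$\\
01\>run a 6-approximation for {\sc PFLe} and split its leases into a set $A$ of pieces\\
02\>$Z\leftarrow\emptyset$, $\lambda\leftarrow1$\\
03\>while $E>n$ do\\
04\>\>if $\Phi\le n+64\lambda n$ then\\
05\>\>\>if $\lambda<2/m$ then go to line 11, else $\lambda\leftarrow\lambda/2$\\
06\>\>else\\
07\>\>\>let $N$ be the set of items; set $w(u)\leftarrow\val(u)$ for every $u\in N$\\
08\>\>\>add the reserve blocks to $Z$\\
09\>\>\>while $E>n$ and some swap has positive profit do\\
10\>\>\>\>apply the swap; set $w(u)\leftarrow0$ for every item $u$ it removes\\
11\>return the leases that form $A$ and $Z$, and the current assignment
\end{tabbing}

For line 01, the ratio stated in \cite{LSL} is 3. Ratio 6 also follows directly from \cite{NW}, whose factor of 3 is relative to the linear relaxation: solve the relaxation of {\sc PFLe}, reject the clients with $z_j\ge1/2$, and run that algorithm on the others.

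An execution of lines 07--10 is a {\bf round}. In describing a round, $A$, $N$, $D(u)$ and $\val(u)$ refer to its beginning. Let $\Omega$ consist of the clients, all possible pieces and blocks, and the copies in $A$. Fix an order of the pieces of $\Omega$ by nonincreasing level. For a set $U$ of pieces, the {\bf predecessors} of $g$ in $U$ are the earlier pieces of $U$ whose windows contain $W_g$. For a leaf $L$, let $U_L$ be the set of pieces of $U$ whose windows contain $L$. Note that the predecessors of any $g\in U_L$ are exactly the earlier pieces of $U_L$.

\paragraph{The reserve.}
Line 08 adds two sets of blocks. The first comes from a coloring. To color a set $U$ of pieces with $k$ colors, we visit it in order and give to each piece the color whose closest occurrence among its predecessors is farthest from it; an absent color is infinitely far. For every object $x$, leaf $L$ and radius $\rho$, we have that:
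\begin{enumerate}
\item[(P1)] If $k$ pieces of $U_L$ lie within distance $\rho$ of $x$, then every color has a piece of $U_L$ within distance $3\rho$ of $x$.
\end{enumerate}
This is clear if those $k$ pieces have distinct colors. Otherwise two of them have the same color, and then every color occurs within distance $2\rho$ of the later one, among its predecessors. We color $A$ with $M$ colors, and add to $Z$ the block $\hat g$ of every $g$ in the cheapest color class.

The second set comes from an auction, in which item $u$ bids $\val(u)/(25m^3)$. Initially all items are active. We go through the values $\tau$ of the metric in increasing order. At stage $\tau$, every active item $u$ {\bf reaches}, from then on, each block $z$ with $W_z\supseteq W_u$ and $d(u,z)\le\tau$. A block $z$ becomes {\bf tight} at the first stage at which the bids of the items reaching it add up to at least $\gamma_z$; those items are its {\bf sponsors}. At the end of the stage, each active item $u$ that reaches a tight block becomes inactive, and we set $\alpha_u:=\tau$. If this never happens, $\alpha_u:=\infty$. Finally, we visit the tight blocks by nonincreasing level, and select each one that shares no sponsor with a block already selected. We add the selected blocks to $Z$. Then:
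\begin{enumerate}
\item[(P2)] For every block $z$, the items $u$ with $W_u\subseteq W_z$ and $d(u,z)<\alpha_u$ bid at most $\gamma_z$ in total.
\item[(P3)] If $\alpha_u<\infty$, then some $z\in Z$ has $W_z\supseteq W_u$ and $d(u,z)\le3\alpha_u$.
\end{enumerate}
For (P2), let $u$ be the farthest such item from $z$. At stage $d(u,z)$ all of them reach $z$, and $u$ remains active, so $z$ is not yet tight. For (P3), let $z$ be a block that made $u$ inactive. If $z$ is not selected, it shares a sponsor $u'$ with a selected block $z'$ of at least its level. Both windows contain $W_{u'}$, so $W_{z'}\supseteq W_z\supseteq W_u$. Item $u'$ is inactive once $z$ is tight, so $\alpha_{u'}\le\alpha_u$ and $d(u,z')\le\alpha_u+2\alpha_{u'}\le3\alpha_u$.

The selected blocks are paid for by disjoint sets of bids. So, if $\Phi\le25n$, the two sets together have price at most
\begin{equation}\label{eq:reserve}
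2m\cdot\frac{25n}{M}+\frac{25n}{25m^3}=\frac{2n}{m^3}.
\end{equation}

\paragraph{Swaps.}
A ball is a set $\{x\in\Omega:d(c,x)\le\rho\}$ with $c\in\Omega$. A {\bf task} is a triple $(\Gamma,J,Q)$ as follows.
\begin{itemize}
\item $\Gamma$ holds the items that may be removed. It is either $N$, or the set of items $u\in Y$ with $W_u\subseteq W$ that are clients or come after $g$. Here $W$ is a window, $g$ is a piece, and $Y$ is a Boolean combination of at most $q^2$ balls.
\item $J$ holds the clients that must be reassigned. It consists of the clients of at most $q$ pieces of $A$, restricted to one window.
\item $Q$ holds what is already paid for. It is a set of at most $q$ pieces and blocks.
\end{itemize}
A {\bf plan} for the task does one of two things.
\begin{itemize}
\item It {\bf finishes}: it removes a set $J'\subseteq\Gamma$ of loose clients, and either rejects each client of $J\cup J'$ or assigns it to an element of $Q\cup Z$ that covers its instant.
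\item It {\bf branches}: it removes at most one piece $a\in\Gamma$, buys at most one piece and one block, and gives plans for at most $q$ subtasks $(\Gamma_i,J_i,Q_i)$. The sets $\Gamma_i$ must be disjoint subsets of $\Gamma\setminus\{a\}$, the sets $J_i$ must partition $J\cup D(a)$, and each $Q_i$ must consist of elements of $Q$ and objects just bought. (If no piece is removed, omit $a$ and $D(a)$.)
\end{itemize}
A {\bf swap} is a plan for $(N,\emptyset,\emptyset)$ of depth at most $2n+H+1$ whose assignments have total travel at most $67n$. Its {\bf cost} is the sum of the price of the pieces it buys, $m$ times the price of the blocks it buys, the penalties of the clients it rejects, and $\lambda$ times its travel. Its {\bf profit} is $1-1/m$ times the total weight $w$ of the items it removes, minus its cost.

For fixed $\varepsilon$ there are polynomially many tasks. Since the sets $\Gamma_i$ are disjoint, a swap removes no item twice, so its profit is additive over subtasks. Thus a most profitable swap can be found in polynomial time by dynamic programming over the task, the depth and the travel, which is an integer. Omitting subtasks with $\Gamma_i=J_i=\emptyset$, a swap has at most $|N|+n$ tasks at each depth.

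To apply a swap, we make its purchases. Then, for every item $u$ it removes that was not removed earlier in the round, we treat the clients in $D(u)$ as it prescribes. Finally we discard the pieces that serve no client. If the profit is positive, then
\begin{equation}\label{eq:drop}
\Phi\text{ decreases by at least }\ \tfrac1m\,w(\text{items removed})+m\,\gamma(\text{blocks bought}).
\end{equation}
Each swap applied sets some positive weight to zero, so a round applies at most $|N|$ swaps.

\paragraph{The guesses.}
Let $d_{\min}$ and $d_{\max}$ be the least and the largest positive distances of the input, or 1 if there are none. We try every shift $s$ and every power of two $S$ between $d_{\min}/(400C)$ and $2nd_{\max}$. A run is abandoned if it needs more than $25m^2$ rounds. Among the solutions returned with expense at most $(1+\varepsilon)B$, we output one of least connection cost.

\section{Analysis}

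Fix a guess $S\ge\opt$. Since $m$ is odd, each multiple of $2^\ell$ has the form $s2^H+im2^\ell$ for exactly one shift $s$. A lease of level $\ell$ has length at most $2^\ell$, so it meets two windows of its level for at most one shift. Hence, for some shift, splitting an optimal solution into pieces gives a solution such that
\begin{equation}\label{eq:O}
\text{its expense is at most }(1+1/m)n\qquad\text{and}\qquad\textstyle\sum_jd(j,o_j)\le2n,
\end{equation}
where $o_j$ is the piece that serves $j$, if $j$ is not rejected. Let $O$ be the set of the pieces $o_j$. We analyze the run with this shift.

The optimum of {\sc PFLe} on the scaled instance is at most $2n$. Splitting at most doubles the prices, and rounding the distances adds at most $n$, so initially $\Phi\le25n$. No step increases $\Phi$. By lines 04--05, we always have that
\begin{equation}\label{eq:inv}
\Phi\le25n,\qquad\Phi\le n+128\lambda n,\qquad\lambda\ge1/m.
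\end{equation}
In particular, $T\le128n$ whenever $E>n$.

Now fix a round, and let $E$, $T$ and $\Phi$ refer to its beginning. We will build test swaps that, together, remove almost all the value and cost little more than $O$. The randomness below is used only in the analysis.

\paragraph{Clusters.}
Let $U:=A\cup O$, a disjoint union, so $|U|\le2n$ and $\gamma(U)\le27n$. From now on predecessors are taken in $U$. For $P\subseteq U$, let $R(x,P)$ be the $q$-th smallest distance from $x$ to a piece of $P$, or $\infty$ if $|P|<q$. This is at least 1, does not increase when $P$ grows, and satisfies $R(x,P)\le R(y,P)+d(x,y)$. Write $R_L(x):=R(x,U_L)$. For $g\in U$, write $R(g):=R(g,P)$, where $P$ is the set of predecessors of $g$.

The {\bf scales} are the powers of two from $1/16$ up to a value $r_{\max}$ that exceeds the diameter of $\Omega$. A piece $g\in U$ is an {\bf $r$-center} if $R(g)>8r$; every piece of $U$ is a $\frac1{16}$-center. For every object $x$, scale $r$ and leaf $L$:
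\begin{enumerate}
\item[(P4)] At most $q$ of the $r$-centers in $U_L$ lie within distance $4r$ of $x$.
\end{enumerate}
Otherwise the last of them would have $q$ predecessors within distance $8r$.

Let $\beta:=\ln(q+1)$. For every scale $r$ and $r$-center $g$, draw independently a radius $\theta=\theta(g,r)\in[r,2r]$ with density proportional to $e^{-\beta t/r}$. By integration, the density at $t\in[r,2r]$ is
\begin{equation}\label{eq:density}
\frac\beta r\Big(\Pr[\theta\ge t]+\frac1q\Big)\le\frac{2\beta}r.
\end{equation}
The {\bf $r$-ball} of $g$ is the ball with center $g$ and radius $\theta(g,r)$. The {\bf $r$-cluster} of $g$ is its $r$-ball minus the $r$-balls of its predecessors. The $r$-clusters of the pieces in any $U_L$ are disjoint.

Let $\eta:=q^{-3}$. We say that $g\in U$ is {\bf exposed} if, for some scale $r$ and some predecessor $h$ of $g$ that is an $r$-center,
\[
|d(h,g)-\theta(h,r)|\le\min\{\eta r,R(g)\}.
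\]
For one pair $(h,r)$, this has probability at most $4\beta\min\{\eta,R(g)/r\}$, and it requires $r/2\le d(h,g)\le4r$. At most $4q$ such pairs have $4r<R(g)$, since fewer than $q$ predecessors are closer to $g$ than $R(g)$, and each fits at most four scales. By (P4), every other scale has at most $q$ such pairs. There are at most $3\log_2q+3$ scales between $R(g)/4$ and $R(g)/\eta$, and the larger scales contribute a geometric series of sum at most $8\beta\eta q$. Therefore
\begin{equation}\label{eq:exposed}
\Pr[g\text{ is exposed}]\le4\beta\eta q\,(3\log_2q+9)\le1/q.
\end{equation}

\paragraph{Cells.}
We walk down the forest of windows, maintaining a family of {\bf cells}, which is empty at each root. At a window $W$, we handle in order the pieces of $U$ whose window is $W$, and then pass a copy of the family to each child. Let $P$ denote the set of pieces handled on the current path, including the one being handled.

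A cell has a scale $r$, a center $c\in P$, and a {\bf region} contained in the $r$-cluster of $c$. The regions are disjoint. The {\bf members} of a cell are the unexposed pieces of $P$ in its region. The cell is {\bf crowded} if $R(c,P)\le8r$. A piece $g$ is handled in two steps.
\begin{enumerate}
\item[(a)] If $g$ is unexposed and lies in no region, take the largest scale $r$ for which $g$ is an $r$-center. Then $g$ lies in the $r$-cluster of some $c\in P$. Create a cell with center $c$ and scale $r$, whose region is this cluster minus the existing regions.
\item[(b)] While there is a crowded cell, say of scale $r$, replace it with one cell of scale $r/2$ for each $c'\in P$ whose $(r/2)$-cluster contains one of its members. The new cell has center $c'$, and its region is the intersection of that cluster with the old region.
\end{enumerate}
The clusters that appear in (a) and (b) are {\bf used}. Every region is a Boolean combination of the clusters used on the current path. We also have that:
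\begin{enumerate}
\item[(P5)] Every unexposed piece of $P$ is a member of a cell, every cell has a member, and each member $g$ of a cell of scale $r$ satisfies $R(g)>6r$.
\item[(P6)] A used $r$-cluster either equals $\Omega$, or $R(x,P)\le24r$ for all its elements $x$.
\end{enumerate}
For (P5), a piece that creates a cell is an $r$-center. A piece that falls in an existing cell is within distance $2r$ of its center, and that cell was not crowded before. So each member is an $(r/2)$-center and lies in some $(r/2)$-cluster, and (b) loses no member. A crowded cell has $r\ge1/8$, so (b) is well defined and terminates.

For (P6), consider first step (a). If $r=r_{\max}$, the cluster is $\Omega$. Otherwise $R(g)\le16r$ and $d(x,g)\le4r$. In step (b), every $x$ in a new cluster is within distance $2r$ of a member, hence within distance $4r$ of the old center, so $R(x,P)\le12r=24(r/2)$.

\paragraph{Regions have short descriptions.}
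Consider a cell that is not crowded, with center $c$, scale $r$ and a member $g$. It has fewer than $q$ members. We claim that its region is a Boolean combination of at most $q^2$ balls.

The region lies in the ball $Y$ of center $c$ and radius $2r$, so it suffices to describe the intersections of the used clusters with $Y$. Every $x\in Y$ has $R(x,P)>6r$. By (P6), a used cluster other than $\Omega$ that meets $Y$ has scale $r'\ge r/2$. For each such scale, at most $q$ of the $r'$-balls of pieces in $P$ meet $Y$. For $r'\ge r$ this is (P4); for $r'=r/2$, their centers are within distance $3r$ of $c$, and the cell is not crowded. There are at most $3\log_2q+4$ scales between $r/2$ and $4r/\eta$.

Now let $r'>4r/\eta$. All of $Y$ is within distance $4r\le\min\{\eta r',R(g)\}$ of $g$. Since $g$ is unexposed, the $r'$-ball of each predecessor of $g$ either contains $Y$ or misses it. If $g$ is an $r'$-center, its own $r'$-ball contains $Y$, so $Y$ lies in a single $r'$-cluster and no ball of this scale is needed. Otherwise $R(g)\le8r'$, and balls of this scale are needed only if the $r'$-ball of some $h\in P$ later than $g$ meets $Y$. In that case $d(h,g)\le3r'$, and
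\[
8r'<R(h)\le R(g)+3r'.
\]
Thus $R(g)/8\le r'<R(g)/5$, which holds for at most one scale. In total we need at most $1+q(3\log_2q+5)\le q^2$ balls, as claimed.

\paragraph{Close objects stay together.}
Objects $x$ and $y$ are {\bf separated} at a leaf $L$ if, after all of $U_L$ is handled, some region contains exactly one of them. Let $\sigma_L(x,y):=R_L(x)$ in that case, and $\sigma_L(x,y):=0$ otherwise. We claim that
\begin{equation}\label{eq:sep}
\mathbb E[\sigma_L(x,y)]\le100\beta\,d(x,y).
\end{equation}
We may assume that $R_L(x)>25d(x,y)$. If $x$ and $y$ are separated, some used $r$-cluster contains exactly one of them. By (P6), $R_L(x)\le24r+d(x,y)$. So $R_L(x)$ is finite and $r\ge R_L(x)/25>d(x,y)$. Also, in the order of $U_L$, the first $r$-ball that meets $\{x,y\}$ contains exactly one of the two.

Fix such a scale $r$. By (P4), at most $q$ of the $r$-balls can meet $\{x,y\}$. Let $\mu_i$ be the probability that the $i$-th of them does. By \eqref{eq:density}, it contains exactly one of $x,y$ with probability at most $(\mu_i+1/q)\beta d(x,y)/r$. So the event has probability at most
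\[
\frac{\beta\,d(x,y)}r\sum_i\Big(\mu_i+\frac1q\Big)\prod_{i'<i}(1-\mu_{i'})\le\frac{2\beta\,d(x,y)}r.
\]
Summing over the scales $r\ge R_L(x)/25$ gives \eqref{eq:sep}.

\paragraph{Good items.}
Color $U$ with $q$ colors as in (P1). Let $G$ consist of the cheapest color class and the exposed pieces. By \eqref{eq:exposed}, the left side of the next inequality has expectation at most $(27+27+25)n/q$. So, with probability at least $3/4$,
\begin{equation}\label{eq:cheap}
\gamma(G)+\val(\text{exposed pieces of }A)\le320n/q.
\end{equation}
An item $u$ is {\bf bad} if it is an exposed piece, or if $d(u,\hat g)<\alpha_u$ for some $g\in G$ with $W_g\supseteq W_u$. Otherwise it is {\bf good}. By (P2), the bad items of the second kind have value at most $25m^3\cdot2m\,\gamma(G)$. Hence \eqref{eq:cheap} implies that
\begin{equation}\label{eq:bad}
\val(\text{bad items})\le50m^4\cdot320n/q\le n/m.
\end{equation}

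Each $g\in G$ is {\bf adopted} by the $M$ pieces of $A$ closest to it among those whose windows strictly contain $W_g$, or by all of them if there are fewer. Let $u$ be a good item and let $L\subseteq W_u$ be a leaf. A block is {\bf available} to $u$ at $L$ if its window contains $L$, and it either belongs to $Z$ after line 08 or is the block $\hat g$ of a piece $g$ adopted by $u$. Then:
\begin{enumerate}
\item[(P7)] If $g\in G\cap U_L$ and $\rho\ge\max\{1,d(u,g)\}$, some block available to $u$ at $L$ is within distance $4\rho$ of $u$.
\end{enumerate}
If $W_g\supseteq W_u$, then $\alpha_u\le d(u,\hat g)\le\rho$ because $u$ is good, and we use (P3). Otherwise $W_u$ strictly contains $W_g$, so $u$ is a piece. If $u$ adopts $g$, we take $\hat g$. If it does not, then $M$ pieces of $A_L$ lie within distance $\rho$ of $g$, and (P1) gives a suitable block in the first part of the reserve.

\paragraph{The target assignment.}
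Let $u$ be a good item, let $j\in D(u)$ and let $L:=W_j$. If the solution in \eqref{eq:O} rejects $j$, so do we. If $o_j$ is unexposed and is not separated from $u$ at $L$, we assign $j$ to $o_j$. Otherwise we assign $j$ to the block closest to $u$ among those available to $u$ at $L$, breaking ties by a fixed order.

In the last case, if $o_j$ is exposed, then (P7) gives a block within distance $4d(u,o_j)$ of $u$. If $o_j$ is separated from $u$, then (P1) gives a piece of $G\cap U_L$ within distance $3R_L(u)$ of $u$, and (P7) gives a block within distance $12R_L(u)$. So the distance from $j$ to its block is at most
\[
d(j,u)+4d(u,o_j)+12\,\sigma_L(u,o_j).
\]
By \eqref{eq:sep} and the triangle inequality, this has expectation at most $(5+1200\beta)(d(j,u)+d(j,o_j))$, and $5+1200\beta\le C/8$. Over all clients, the terms $d(j,u)$ add up to at most $T$, and the terms $d(j,o_j)$ to at most $2n$. Thus, with probability at least $3/4$, the distances to blocks add up to at most $C(T+2n)/2$.

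Fix radii for which both this bound and \eqref{eq:cheap} hold. Rounding up the travel of a client $j$ adds at most $1\le d(j,o_j)$. So the total travel of the target assignment is at most
\begin{equation}\label{eq:travel}
2n+(T+2n)/2=3n+T/2\le67n.
\end{equation}

\paragraph{The test swaps.}
Consider a moment at which the walk is at window $W$ and the last piece it has finished handling is $g$. No cell is crowded. We associate with each cell a task $(\Gamma,J,Q)$, where:
\begin{itemize}
\item $\Gamma$ is the set of items $u$ in its region with $W_u\subseteq W$ that are clients or come after $g$;
\item $J$ is the set of clients with instant in $W$ of its members that are good items;
\item $Q$ consists of its members from $O$ and, for each member $a$ that is a good item, the closest block to $a$ among the blocks of the pieces of $P$ adopted by $a$, if any.
\end{itemize}
This is indeed a task, since the cell has fewer than $q$ members and its region has a short description. The walk gives plans for these tasks in the following way.
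\begin{enumerate}
\item When a piece $g$ is handled, the task of every existing cell branches. If $g$ becomes a member of the cell, we remove $g$ if it is a good item, and buy $g$ if $g\in O$. If $g$ is adopted by a member that is a good item, we buy $\hat g$. The subtasks are those of the cells that result from this cell after step (b). There are at most $q$ of them, since each has a member.
\item When step (a) creates a cell for $g$, we start a new swap at $(N,\emptyset,\emptyset)$. It removes or buys $g$ as above, and its only subtask is that of the cell of $g$ after step (b).
\item When the walk leaves a window that is not a leaf, each task branches into the tasks of the copies of its cell in the children.
\item At the end of a leaf, each task finishes. It removes the good loose clients in $\Gamma$ and follows the target assignment.
\end{enumerate}
The branchings are valid, because the new regions are disjoint subsets of the old one and partition its members, and because sibling windows are disjoint. The finishing step is valid too. If $j\in D(u)$ is to be assigned to $o_j$, then $o_j$ is unexposed and lies in the same region as $u$, so $o_j\in Q$. If it is to be assigned to a block, that block is in $Q\cup Z$.

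It remains to consider the good loose clients that lie in no region at the end of their leaves. Such a client is separated from every unexposed piece of $U_L$, so the target assignment rejects it or uses a block of $Z$. One more swap, which finishes at once, removes all of them.

Each of these plans has depth at most $|U|+H+1$ and, by \eqref{eq:travel}, travel at most $67n$. So it is a swap, and it remains one throughout the round. Together, the test swaps remove each good item once, buy each piece of $O$ at most once, and buy at most $M$ blocks for each $g\in G$. By \eqref{eq:cheap}, the blocks contribute at most $m\cdot M\cdot2m\cdot320n/q=n/m$ to their cost. By \eqref{eq:O} and \eqref{eq:travel}, their total cost is at most
\[
n+2n/m+3\lambda n+\lambda T/2.
\]

\paragraph{Progress.}
Suppose that the round ends because no swap has positive profit, and let $\Delta$ be the total value of the items removed in it. By \eqref{eq:bad}, the good items still have weight at least $\Phi-n/m-\Delta$. Adding up the profits of the test swaps, we get
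\[
(1-1/m)(\Phi-n/m-\Delta)\le n+2n/m+3\lambda n+\lambda T/2.
\]
By \eqref{eq:inv}, the left side is at least $\Phi-\Delta-26n/m$. The round began with $E>n$, so $\lambda T<\Phi-n$, and it also began with $\Phi-n>64\lambda n$. Since $\lambda\ge1/m$,
\[
\Delta\ge\frac{\Phi-n}2-\frac{28n}m-3\lambda n>\lambda n\ge\frac nm.
\]
By \eqref{eq:drop}, the round decreases $\Phi$ by more than $n/m^2$. This applies to every round except possibly the last. As every round begins with $n<\Phi\le25n$, there are at most $25m^2$ rounds, and the run is not abandoned.

Finally, consider the solution it returns. By \eqref{eq:reserve}, the reserve blocks have total price at most $50n/m$. By \eqref{eq:drop}, the blocks bought by swaps have total price at most $25n/m$. Lines 03--05 guarantee that $E\le n+128n/m$ at the end. So the expense is at most $(1+203/m)n\le(1+\varepsilon)n$.

Before each swap we have $T\le128n$, and a swap adds at most $67n$, so $T\le195n$ at the end. The connection cost is at most $CT$, which is at most $195CS$ in the original units. If $\opt>0$, one of the guesses satisfies $\opt\le S\le2\,\opt$. If $\opt=0$, the smallest guess gives a connection cost below $d_{\min}$, hence zero. In both cases the connection cost is at most $390C\cdot\opt$, and we have proved the following theorem.

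\begin{theorem}\label{thm:main}
For every fixed $\varepsilon\in(0,1/2]$ there is a deterministic polynomial-time algorithm that, given a feasible instance of {\sc BFLe}, returns a solution with expense at most $(1+\varepsilon)B$ and connection cost $O(\log(1/\varepsilon))\cdot\opt$.
\end{theorem}

\section{Meeting the Budget Exactly}

We do not know whether a constant factor is possible with expense at most $B$. In this section we obtain a logarithmic one, through a dynamic program for ultrametrics. An exact algorithm was known for the related priority line cover problem \cite{CGK}.

An ultrametric is given by a rooted binary tree with leaf set $V$. Each node $v$ has a label $\ell_v$; the labels are zero at the leaves and do not decrease towards the root. The distance between two points is the label of their lowest common ancestor. Number the distinct client instants $1,\dots,h$. We allow a lease to be shortened to any interval of the instants it covers, at full price, which does not change the optimum.

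Given a set of leases, an instant is a {\bf gap} of $v$ if no lease at a point below $v$ covers it. The artificial instants 0 and $h+1$ are always gaps. For $s<t$, a {\bf $(v,s,t)$-segment} is a set of leases at points below $v$ that together cover exactly the instants $s+1,\dots,t-1$. It also specifies, for each client below $v$ at those instants, whether that client is rejected or assigned to its closest lease.

If $v$ is a leaf, the clients connect at no cost, and a best segment is a cheapest cover of an interval by intervals. This is a shortest path problem.

Now let $v$ have children $v_1$ and $v_2$. In a $(v,s,t)$-segment, the gaps of $v_i$ form a chain from $s$ to $t$, and between consecutive gaps we have a segment of $v_i$. The two chains share no instant other than $s$ and $t$. A client below $v_i$ at an inner instant of the chain of $v_i$ pays either its penalty or the distance $\ell_v$. Conversely, any two such chains, with their segments and these choices, form a $(v,s,t)$-segment.

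We search over the pairs of chains with the two-pebble method for disjoint paths in acyclic graphs \cite{PS}. A state is a pair of instants, one for each chain. We start at $(s,s)$, end at $(t,t)$, and forbid every other state with equal coordinates. A step advances the smaller coordinate, or the first one at the start. It pays for one segment of the corresponding child and, unless it lands on $t$, for the clients below that child at the new gap. If both chains contained an inner instant, the first pebble to arrive there would wait for the other, and a forbidden state would occur. So the walks correspond exactly to the valid pairs of chains.

A complete solution is a chain of segments of the root from 0 to $h+1$, in which the clients at the gaps are rejected. Computing shortest walks from the leaves up, we solve {\sc PFLe} in polynomial time. If the labels are integers, the same recursion gives the least expense for each connection cost in $\{0,\dots,2n\}$, by keeping the connection cost as an additional coordinate.

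For a general metric, Fakcharoenphol, Rao and Talwar \cite{FRT} sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb E[d'(p,p')]=O(\log|V|)\,d(p,p')$ for all $p,p'\in V$. The optimum $\opt'$ of {\sc BFLe} under $d'$ then has expectation $O(\log|V|)\cdot\opt$. We try the powers of two $S$ as before, round the labels up to multiples of $S/n$, and find the least connection cost of at most $2n$ such units whose expense is at most $B$. If $\opt'=0$, this finds a solution of connection cost zero. Otherwise, the guess with $\opt'\le S\le2\,\opt'$ finds one of connection cost at most $4\,\opt'$. This gives our second theorem.

\begin{theorem}\label{thm:exact}
Problem {\sc PFLe} can be solved exactly in polynomial time on ultrametrics. On any metric, there is a randomized polynomial-time algorithm that, given a feasible instance of {\sc BFLe}, returns a solution with expense at most $B$ and expected connection cost $O(\log|V|)\cdot\opt$.
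\end{theorem}

\end{document}
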